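\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\O{\Omega}
\def\ox{\bar{x}}
\def\ve{\varepsilon}
\def\al{\alpha}
\def\be{\beta}
\def\dd{\delta}
\def\ph{\varphi}
\def\emp{\emptyset}
\def\ha{\hat{\alpha}}
\def\hb{\hat{\beta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf RATED HELLY THEOREMS FOR ARBITRARY SYSTEMS OF CLOSED SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We determine how much of the extremality of an arbitrary system of closed sets is visible in its finite subsystems. An extremal system of rank $\al$ has finite subsystems that are extremal at nearby points with any rank $\be$ such that $\frac1{1-\be}>\frac1{1-\al}+q$, and we find the optimal loss $q$. In $\R^n$, $n\ge2$, it equals $1-\frac{\sigma}{n-1}$ when the number of sets may grow as the power $\sigma\in[0,n-1]$ of the rate. With no restriction on this number, it equals $2$ in infinite-dimensional Hilbert spaces and $\frac p{p-1}$ in $\ell_p$. It follows that H\"older transversality obeys a Helly theorem in $\R^n$, without convexity or topological assumptions, exactly when its order exceeds $1/2$. It obeys a compactness theorem in Hilbert spaces exactly when its order exceeds $2/3$. Applications to semi-infinite programming are given.}

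\section{Introduction}

A system of sets is extremal if arbitrarily small translations destroy its intersection near a common point. For finitely many sets, the extremal principle turns this property into a relation between generalized normals, on which much of variational analysis rests \cite{M}. Motivated by semi-infinite optimization, Mordukhovich and Phan \cite{MP} brought two quantitative parameters into this theory. The first is the {\em rank} $\al\in[0,1)$: translations of size $r$ need to destroy the intersection only in a ball of radius comparable to $r^\al$, so a smaller rank means stronger extremality. The second is the {\em growth} of the number of sets. An infinite system is called rated extremal in \cite{MP} if translations of size $r$ destroy, in a ball of radius $rR$ with $R\to\infty$, the intersection of a finite subsystem $I$ with $|I|^{3/2}=o(R)$.

This definition postulates that finite subsystems detect the extremality of the whole system. The theory of Kruger and L\'opez \cite{KL}, which allows general growth conditions, is also formulated through finite subsystems; see \cite{MPA} for a different approach via measurable systems. The underlying question is therefore the following. {\em If the whole system is extremal of rank $\al$, which rank is inherited by its finite subsystems, and how many sets are needed?} In the contrapositive form one asks whether H\"older stability of small subsystems of constraints forces H\"older stability of the entire system.

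For convex sets such reductions come from Helly's theorem \cite{Bor} and weak compactness. The extensions of Helly's theorem known to us retain convexity \cite{ABMT,Iv} or restrict the topology or combinatorics of the intersections \cite{ADS,CGG}. For stability at a linear rate in $\R^n$, one can apply Carath\'eodory's theorem to the normal cone criterion of \cite{KL}. At H\"older rates the available first-order criteria are only sufficient \cite{Io,KT}, and the reduction can in fact fail.

We answer the question for arbitrary closed sets. Put $\ha:=1/(1-\al)$ and $\hb:=1/(1-\be)$. Finite subsystems inherit, in the perturbed sense of \cite{MP}, every rank $\be$ with
\begin{equation}\label{law}
\hb>\ha+q,
\end{equation}
and in general no rank with $\hb<\ha+q$. The {\em loss} $q$ is given below, where $R=r^{\be-1}$, $1<p<\infty$, and $k$ is a sufficiently large constant independent of the sets.
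\begin{center}
\begin{tabular}{lll}
\hline
space & subsystems & loss $q$\\
\hline
$\R^n$, $n\ge2$ & $|I|\le kR^\sigma$, $0\le\sigma\le n-1$ & $1-\sigma/(n-1)$\\
Hilbert, infinite-dimensional & all finite, or $|I|\le R^\sigma$ with $\sigma>2$ & $2$\\
$\ell_p$ & all finite & $p/(p-1)$\\
$L_p[0,1]$ & all finite & $\max\{2,p/(p-1)\}$\\
\hline
\end{tabular}
\end{center}
For instance, every locally extremal system in $\R^n$ has subsystems of bounded size that are perturbed extremal of any prescribed rank above $1/2$, and $1/2$ cannot be lowered. Positive ranks are thus unavoidable in finite reduction, even if one starts from conventional extremality.

Section~2 collects three auxiliary facts. Section~3 treats $\R^n$. There, random weights leave only boundedly many constraints active on each small ball, and a minimum principle shows that it is enough to control a sphere, which accounts for the exponent $n-1$. Section~4 treats infinite dimensions, where the loss is governed by asymptotic smoothness. Section~5 contains applications to semi-infinite inequality systems and programs.

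Throughout, $X$ is a real Banach space with closed unit ball $\B$, the symbol $B(x,r)$ denotes a closed ball, $T$ is an arbitrary index set, and $|I|$ is the cardinality of $I$. The space $\R^n$ is Euclidean unless stated otherwise, and $s_+:=\max\{s,0\}$.

\section{Preliminaries}

Given $g\colon X\to\R$ and $\ve>0$, call $u_0$ an {\em $\ve$-stationary} point of $g$ if
\[
g(u)\ge g(u_0)-\ve\|u-u_0\|\quad\mbox{for all }u\in X.
\]
The first lemma is a standard consequence of Ekeland's principle; compare \cite{Io}. We prove it because the uniformity of its constants is needed.

\begin{Lemma}[H\"older error bound]\label{ek}
Let $g\colon X\to[0,\infty)$ be continuous, let $\al\in(0,1)$ and $c,\rho>0$, and put $K':=2/(c(1-2^{-\al}))$. Assume that no point $u_0\in\rho\B$ with $\nu:=g(u_0)\in(0,\rho]$ is $c\nu^{1-\al}$-stationary. If $r\in(0,\rho]$, $g(0)\le r$, and $K'r^\al\le\rho$, then $g$ vanishes at some point of $K'r^\al\B$.
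\end{Lemma}
\begin{proof}
Put $r_j:=2^{-j}r$, $\ve_j:=cr_{j+1}^{1-\al}$, and $v_0:=0$. Given $v_j$ with $g(v_j)\le r_j$, Ekeland's principle provides an $\ve_j$-stationary point $v_{j+1}$ with $g(v_{j+1})+\ve_j\|v_{j+1}-v_j\|\le r_j$. Then $\|v_{j+1}-v_j\|\le2r_j^\al/c$, and summation gives $\|v_{j+1}\|\le K'r^\al\le\rho$. If $\nu:=g(v_{j+1})>r_{j+1}$, then $\ve_j\le c\nu^{1-\al}$, contrary to the assumption. So the construction continues, and $\lim v_j$ is the required point.
\end{proof}

The next property of exponential random variables comes from graph clustering; see Miller, Peng, Vladu, and Xu \cite[Lemma~2.2]{MPVX}.

\begin{Lemma}[Exponential weights]\label{exp}
Let $Y_i=c_i+b_i$ for $i$ in a finite set $J$, where $c_i\in\R$ and the $b_i$ are independent exponential random variables with mean $1/\lambda$. For $s>0$ and $m\in\N$, the probability that more than $m$ indices satisfy $Y_i\ge\max_JY_j-s$ is at most $(\lambda s)^m$.
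\end{Lemma}
\begin{proof}
We may assume $|J|>m$. Condition on the set $S$ of indices of the $m$ largest values and on all the other values, whose maximum we denote by $y$. The variables $Y_i$, $i\in S$, are then independent, each conditioned on $Y_i>y$. By lack of memory, $Y_i-y$ is distributed as $(c_i-y)_++b_i$. The event in question requires $Y_i-y\le s$ for all $i\in S$, which has probability at most $(1-e^{-\lambda s})^m$.
\end{proof}

\begin{Lemma}[General position]\label{gp}
Let $h_i\colon\R^n\to\R$, $i\in J$, be finitely many Lipschitz functions. For almost every $c\in\R^J$ the following holds at all $x\in\R^n$: at most $n$ of the equations $h_i(x)=c_i$ are satisfied, and at most $n+1$ of the numbers $h_i(x)+c_i$ take the same value.
\end{Lemma}
\begin{proof}
The Lipschitz mappings $x\mapsto(h_i(x))_{i\in I}$ with $|I|=n+1$ and $(x,s)\mapsto(s-h_i(x))_{i\in I}$ with $|I|=n+2$ take values in spaces of higher dimension than their domains. Hence their ranges have measure zero.
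\end{proof}

\section{Rated Helly Theorem in Finite Dimensions}

We first define the properties to be compared, in any Banach space. Let $\{\O_i\}_{i\in T}$ be closed subsets of $X$ with a common point $\ox$. Part (i) below is \cite[Definition~3.1]{MP} applied to the whole system, and part (ii) follows \cite[Definition~4.8]{MP}.

\begin{Definition}[Extremality of a system and of its subsystems]
{\rm(i)} The point $\ox$ is {\sc extremal of rank} $\al\in[0,1)$ if there are $\gamma>0$ and $a_{ij}\in X$ such that $0<r_j:=\sup_{i\in T}\|a_{ij}\|\to0$ and
\[
\bigcap_{i\in T}(\O_i-a_{ij})\cap B(\ox,\gamma r_j^\al)=\emp\quad\mbox{for all large }j\in\N.
\]
For $\al=0$ it is called {\sc locally extremal}.

{\rm(ii)} The point $\ox$ is {\sc perturbed extremal of rank} $\be\in(0,1)$ if for every $\ve>0$ there are a finite set $I\subset T$, points $x_i\in\O_i\cap B(\ox,\ve)$, and vectors $a_i$ with $0<r:=\max_I\|a_i\|<\ve$ such that
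\[
\bigcap_{i\in I}(\O_i-x_i-a_i)\cap rR\,\B=\emp,\quad\mbox{where }R:=r^{\be-1}.
\]
We add {\sc with growth} $(k,\sigma)$ if $I$ can always be chosen so that $|I|\le kR^\sigma$.
\end{Definition}

\begin{Definition}[H\"older transversality]
Given $\be\in(0,1)$, consider the implication
\begin{equation}\label{tr}
\big[z_i\in B(\ox,\dd),\ \dist(z_i;\O_i)\le r\mbox{ for }i\in I\big]\Longrightarrow\bigcap_{i\in I}(\O_i-z_i)\cap Kr^\be\B\ne\emp.
\end{equation}
The system is {\sc $\be$-transversal} at $\ox$ if there are $K>0$ and $\dd\in(0,1]$ such that \eqref{tr} holds for all $r\in(0,\dd]$ with $I=T$. It is {\sc finitely $\be$-transversal} if this is true for all finite $I\subset T$, and {\sc $(\be,k,\sigma)$-transversal} if it is true whenever $|I|\le kR^\sigma$ with $R=r^{\be-1}$. In each case $K$ and $\dd$ do not depend on $I$.
\end{Definition}

For finite $T$, $\be$-transversality is the uniform $[\be]$-regularity of \cite{KT}. In general it amounts to the estimate
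\[
\dist\Big(x;\bigcap_{i\in T}(\O_i-a_i)\Big)\le K\sup_{i\in T}\dist(x+a_i;\O_i)^\be
\]
for $x$ near $\ox$ and uniformly small $a_i$. Note that $(\be,k,0)$-transversality concerns subsystems of at most $k$ sets.

\begin{Proposition}[Extremality versus transversality]\label{rel}
{\rm(i)} If $\ox$ is extremal of rank $\al$, then the system is not $\al'$-transversal at $\ox$ for any $\al'>\al$.

{\rm(ii)} If the system is not finitely $\be$-transversal, then $\ox$ is perturbed extremal of rank $\be$. If $X=\R^n$ and the system is not $(\be,k,\sigma)$-transversal, then this holds with growth $(k,\sigma)$.

{\rm(iii)} Let $\be<\be'<1$ and $\sigma'(1-\be')=\sigma(1-\be)$. Finite $\be'$-transversality excludes perturbed extremality of rank $\be$, and $(\be',k,\sigma')$-transversality excludes it with growth $(k,\sigma)$.
\end{Proposition}
\begin{proof}
For (i) and (iii), apply \eqref{tr} to $z_i=\ox+a_{ij}$ and to $z_i=x_i+a_i$, respectively. For (ii), take $I$, $z_i$, and $r_0$ violating \eqref{tr} with $K=2$ and a small $\dd$. Write $z_i=x_i+a_i$ with $x_i\in\O_i$ and $r:=\max_I\|a_i\|\le2r_0$. Then $r>0$ and $r^\be\le2r_0^\be$. In $\R^n$ we can arrange $r\le r_0$, which preserves the bound on $|I|$.
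\end{proof}

\begin{Example}[Ranks are finer than the extremal principle]
The plane sets $\{y\ge\sgn(x)|x|^{1/\be}\}$ and $\{y\le0\}$ have opposite normals at the origin, so they satisfy the extremal principle. Yet they are $\be$-transversal there, since moving to the left by $\tau$ lowers $\sgn(x)|x|^{1/\be}$ by at least $(\tau/2)^{1/\be}$. The origin is therefore not perturbed extremal of any rank below $\be$.
\end{Example}

Here is our main result.

\begin{Theorem}[Rated Helly theorem]\label{main}
Let $n\ge2$, $\sigma\in[0,n-1]$, and $q:=1-\sigma/(n-1)$, and let $\al,\be\in(0,1)$ satisfy \eqref{law}. Then there is $k=k(n,\al,\be,\sigma)$ such that every system of closed subsets of $\R^n$ that is $(\be,k,\sigma)$-transversal at a common point is $\al$-transversal at this point. For $\sigma=0$ one can take any integer $k>n$ with
\begin{equation}\label{kk}
\hb>\ha+\frac{k}{k-n}.
\end{equation}
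\end{Theorem}

We prove it for Lipschitz functions and then specialize to distance functions. The first step replaces an arbitrary supremum by a maximum in which few functions take part locally.

\begin{Lemma}[Locally sparse maximum]\label{sparse}
Let $\theta>0$, and let $m\in\N$ satisfy $\theta(m-n)>n$. There is $\ve_0=\ve_0(n,m,\theta)\in(0,1)$ with the following property. Let $g_i\colon\R^n\to\R$, $i\in T$, be $1$-Lipschitz, and let $u_0$ be an $\ve$-stationary point of $g:=\sup_Tg_i$ with $\ve\le\ve_0$ and $\nu:=g(u_0)\in(0,\infty)$. Put $\Lambda:=\nu/(4\ve)$, $D_0:=B(u_0,\Lambda)$, and $t:=\nu\ve^\theta$. Then there are a finite set $J\subset T$, numbers $b_i\in[0,\nu/4]$, and a point $y\in B(u_0,\Lambda/2)$ such that the functions $G_I:=\max_{i\in I}(g_i+b_i)$ and $G:=G_J$ satisfy:

{\rm(a)} $\nu/2\le G(y)\le5\nu/4$, and $G(u)\ge G(y)-8\ve\|u-y\|$ for all $u\in D_0$;

{\rm(b)} for each $v\in D_0$ there is $I(v)\subset J$ with $|I(v)|\le m$ and $G=G_{I(v)}$ on $B(v,t)$.
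\end{Lemma}
\begin{proof}
The ball $D_0$ has an $s$-net of at most $(1+2\Lambda/s)^n$ points for every $s>0$. By stationarity, $g\ge3\nu/4$ on $D_0$. At each point of a $(\nu/8)$-net select an index with $g_i\ge5\nu/8$. The selected indices form a set $J$ with
\begin{equation}\label{J}
|J|\le(5/\ve)^n\quad\mbox{and}\quad\max_{i\in J}g_i\ge\nu/2\ \mbox{ on }D_0.
\end{equation}
Take also a $t$-net $M$ of $D_0$ with $|M|\le2^n\ve^{-n(1+\theta)}$.

Let $b_i$, $i\in J$, be independent exponential variables with mean $1/\lambda$, where $\lambda:=4\nu^{-1}\ln(2|J|)$. The probability that some $b_i$ exceeds $\nu/4$ is at most $|J|e^{-\lambda\nu/4}=1/2$. For $w\in M$ put
\[
I_w:=\{i\in J\mid g_i(w)+b_i\ge G(w)-4t\}.
\]
By Lemma~\ref{exp}, the probability that $|I_w|>m$ for some $w\in M$ is at most
\[
|M|(4t\lambda)^m\le2^n\ve^{\theta(m-n)-n}\big(16\ln(2(5/\ve)^n)\big)^m,
\]
which is below $1/2$ if $\ve_0$ is small. We can thus fix $b_i\in[0,\nu/4]$ with $|I_w|\le m$ for all $w\in M$.

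Given $v\in D_0$, choose $w\in M$ within distance $t$ of $v$. If $i$ attains the maximum $G(u)$ at some $u\in B(v,t)$, then $g_i(w)+b_i\ge G(u)-2t\ge G(w)-4t$. Hence (b) holds with $I(v):=I_w$.

Finally, let $y$ minimize $G+8\ve\|\cdot-u_0\|$ over $D_0$. Then $G(y)+8\ve\|y-u_0\|\le G(u_0)\le5\nu/4$, while $G(y)\ge\nu/2$ by \eqref{J}. This gives $\|y-u_0\|\le3\nu/(32\ve)<\Lambda/2$, and (a) follows from the triangle inequality.
\end{proof}

\begin{Proposition}[Reduction for Lipschitz functions]\label{fun}
Let $n,\sigma,\al,\be$ be as in Theorem~{\rm\ref{main}}. There is $k=k(n,\al,\be,\sigma)$, which for $\sigma=0$ can be any integer $k>n$ satisfying \eqref{kk}, with the following property. Let $g_i\colon\R^n\to[0,\infty)$, $i\in T$, be $1$-Lipschitz, let $K>0$ and $\dd\in(0,1]$, and assume:
\begin{itemize}
\item[{\rm(H)}] if $u\in\dd\B$, $r\in(0,\dd]$, $|I|\le kr^{-\sigma(1-\be)}$, $\rho_i\in[0,\dd]$, and $g_i(u)\le\rho_i+r$ for $i\in I$, then some $u'\in B(u,Kr^\be)$ satisfies $g_i(u')\le\rho_i$ for $i\in I$.
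\end{itemize}
Then there are $K',\dd'>0$, depending only on $n,\sigma,\al,\be,k,K,\dd$, such that all the $g_i$ have a common zero in $K'r^\al\B$ whenever $r\in(0,\dd']$ and $\sup_Tg_i(0)\le r$.
\end{Proposition}
\begin{proof}
{\bf Step 1: Parameters.} Fix $\theta\in(0,\hb-\ha-q)$ and $m\in\N$ with $\theta(m-n)>n$, and put
\[
\kappa:=\frac{\ha+1+\theta}{\hb+1-q}\in(0,1),\qquad\tau:=\theta-(1-q)\kappa\in(-1,\theta].
\]
Then $\ha+1+\tau=\kappa\hb$. Choose $C_n\ge1$ such that each sphere of radius $\varrho$ in $\R^n$ is covered by at most $C_n(\varrho/t)^{n-1}$ balls of radius $t\le\varrho$ centered on it. For $\sigma>0$ let $k:=9^{n-1}C_nm$. For $\sigma=0$, condition \eqref{kk} allows us to choose $\theta$ so that $m=k$. In both cases $k\ge n+1$.

We apply Lemma~\ref{ek} to $g:=\sup_Tg_i$ with $c=1$. Suppose that $\|u_0\|\le\rho$, that $\nu:=g(u_0)\in(0,\rho]$, and that $u_0$ is $\ve$-stationary with $\ve:=\nu^{1-\al}$. We derive a contradiction when $\rho$ is small in terms of the listed parameters. Take the objects given by Lemma~\ref{sparse}. Since $\Lambda=\nu^\al/4$, we may assume that $D_0\subset\dd\B$, that $g\le\nu+\Lambda\le\dd$ on $D_0$, and that $5\nu/4\le\dd$. Define
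\[
\varrho:=\nu\ve^\tau,\qquad r:=9\ve\varrho=9\ve^{\kappa\hb},\qquad R:=r^{\be-1}=9^{\be-1}\ve^{-\kappa}.
\]
Because $\tau>-1$ and $\kappa<1$, for small $\rho$ we have
\begin{equation}\label{small}
\varrho\le\Lambda/2,\qquad r\le\nu/8,\qquad Kr^\be=9K\ve R\varrho\le\varrho.
\end{equation}
Put $D:=B(y,\varrho)\subset D_0$ and $\ell:=G(y)-r\ge3\nu/8$. Property (a) gives $\min_DG>\ell$.

{\bf Step 2: A subsystem that controls the sphere.} We claim that there is $I\subset J$ with
\begin{equation}\label{sph}
|I|\le kR^\sigma\quad\mbox{and}\quad G_I=G\ \mbox{ on }\partial D.
\end{equation}
If $\sigma=0$, then $\varrho=t$ and $I:=I(y)$ works. If $\sigma>0$, cover $\partial D$ by balls of radius $t$ as above, and let $I$ be the union of the sets $I(v)$ over their centers. Then
\[
|I|\le C_nm(\varrho/t)^{n-1}=C_nm\,\ve^{-\sigma\kappa}\le kR^\sigma.
\]
Now apply (H) at $y$ with $\rho_i:=\ell-b_i\in[\nu/8,5\nu/4]$, noting that $g_i(y)\le G(y)-b_i=\rho_i+r$. By \eqref{small} the resulting point lies in $D$. Therefore
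\begin{equation}\label{gap}
\min_DG_I\le\ell<\min_DG.
\end{equation}

{\bf Step 3: A minimum principle.} We show that \eqref{sph} and \eqref{gap} are incompatible. The number $\min_D\max\{G_I,G-s\}$ depends continuously on $s\ge0$. It equals $\min_DG$ at $s=0$ and $\min_DG_I$ for large $s$. Choose $s$ for which it lies strictly between $\ell$ and $\min_DG$. The function $H:=\max\{G_I,G-s\}$ has the form $\max_J(g_i+c_i)$ with $c_i\le\nu/4$, and by \eqref{sph}
\begin{equation}\label{pit}
\ell<\min_DH<\min_{\partial D}H.
\end{equation}
By Lemma~\ref{gp} we can decrease the $c_i$ slightly, keeping \eqref{pit}, so that at most $n+1$ indices attain the maximum in $H$ at any point.

Let $v$ minimize $H$ over $D$, and let $I_0$ be the set of indices active at $v$. Then $v$ is interior to $D$, $|I_0|\le n+1\le k$, and $0<\ell-\nu/4<g_i(v)\le\dd$ for $i\in I_0$. Apply (H) at $v$ with $I_0$, a small $r'>0$, and $\rho_i:=g_i(v)-r'$. We get a point $v'\in B(v,K(r')^\be)$ at which all the active functions are strictly smaller than at $v$. For small $r'$ this point lies in $D$, and the inactive functions $g_i+c_i$ remain below $H(v)$. Thus $H(v')<H(v)$, a contradiction.
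\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
Take $k$ from Proposition~\ref{fun}, and let $K,\dd$ be the constants of $(\be,k,\sigma)$-transversality. Given $z_i\in B(\ox,\dd/3)$, $i\in T$, put $g_i(u):=\dist(z_i+u;\O_i)$. We check (H) with $\dd/3$ in place of $\dd$. If $g_i(u)\le\rho_i+r$, then the segment from $z_i+u$ to a nearest point of $\O_i$ contains a point $z_i'$ with $\|z_i'-z_i-u\|\le\rho_i$ and $\dist(z_i';\O_i)\le r$. Since $z_i'\in B(\ox,\dd)$, implication \eqref{tr} gives $w\in Kr^\be\B$ with $z_i'+w\in\O_i$ for $i\in I$. Hence $g_i(u+w)\le\rho_i$, as required. The constants in Proposition~\ref{fun} do not depend on the points $z_i$, so its conclusion is $\al$-transversality.
\end{proof}

We next show that the loss is optimal for every growth exponent. Each set below is the complement of a long, slowly narrowing hole.

\begin{Example}[Sharpness in finite dimensions]\label{ex1}
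Let $n\ge2$, $\be\in(0,1)$, $\sigma\ge0$, and $q:=1-\sigma/(n-1)$. We construct a countable system in $\R^n$ that is $(\be,k,\sigma)$-transversal at the origin {\em for every} $k$, while the origin is extremal of every rank $\al\in[0,1)$ with $\hb<\ha+q$.

Write $\R^n=\R\times\R^d$ with $d=n-1$ and use the maximum norm, which affects only constants. Put
\[
\mu:=\hb-q=\frac{\be}{1-\be}+\frac\sigma d,\qquad s_0:=1,\qquad s_j:=2^{-j!},\qquad\dd_j:=s_{j-1}s_j^\mu\quad(j\ge1).
\]
Let $h_j(x):=\dd_j-x$ for $x\le0$ and $h_j(x):=\dd_j-s_jx$ for $x\ge0$. The sets
\[
\O_{j,c}:=\{(x,y)\mid\|y-c\|\ge h_j(x)\},\qquad j\ge1,\quad c\in\dd_j(\mathbb Z\setminus\{0\})^d,
\]
are closed and contain the origin.

{\bf Extremality.} Fix $j$, and translate only the sets $\O_{j,c}$, moving each coordinate of $c$ toward zero by $r_j:=\dd_j/2$. The new centers form the grid $\dd_j(\mathbb Z+\frac12)^d$, and every $y$ lies within $r_j$ of one of them. A common point $(x,y)$ of the translated sets thus has $h_j(x)\le r_j$, that is, $x\ge r_j/s_j$. Since $\ln r_j/\ln s_j\to\mu<\ha$, we have $r_j/s_j>r_j^\al$ for large $j$.

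{\bf Transversality.} Let $r\in(0,1]$ and $|I|\le kr^{-\sigma(1-\be)}$, and let $z_i=(x_i,y_i)$ lie within $r$ of $\O_{j_i,c_i}$ for $i\in I$. Then $\|y_i-c_i\|\ge h_{j_i}(x_i)-2r$. Choose $j\ge1$ with $s_j<r^{1-\be}\le s_{j-1}$, and put
\[
w:=2|I|^{1/d}\dd_j,\qquad\xi:=(2r+w)/s_{j-1}.
\]
By comparing volumes of cubes, we find $v\in\R^d$ with $\|v\|\le w$ and $\|y_i+v-c_i\|\ge\dd_j$ for all $i\in I$. We claim that $z_i+(\xi,v)\in\O_{j_i,c_i}$. If $j_i\ge j$ and $x_i+\xi\ge0$, this follows from $h_{j_i}(x_i+\xi)\le\dd_j$. Otherwise the slope of $h_{j_i}$ on $[x_i,x_i+\xi]$ is at most $-s_{j-1}$, and so
\[
h_{j_i}(x_i+\xi)\le h_{j_i}(x_i)-2r-w\le\|y_i+v-c_i\|.
\]
Finally,
\[
\|(\xi,v)\|=\xi=\frac{2r}{s_{j-1}}+2|I|^{1/d}s_j^\mu\le2r^\be+2k^{1/d}r^{(1-\be)(\mu-\sigma/d)}=(2+2k^{1/d})r^\be.
\]
\end{Example}

\begin{Corollary}[Optimal rank at a given growth]\label{rank}
Let $n\ge2$, $\sigma\in[0,n-1]$, $q=1-\sigma/(n-1)$, $\al\in[0,1)$, and $\be\in(0,1)$. If $\hb>\ha+q$, then there is $k$ such that every extremal point of rank $\al$ of any system of closed sets in $\R^n$ is perturbed extremal of rank $\be$ with growth $(k,\sigma)$. If $\hb<\ha+q$, then there is a countable system for which this fails for every $k$.
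\end{Corollary}
\begin{proof}
For the first assertion, choose $\al'>\al$ that still satisfies \eqref{law}, and combine Theorem~\ref{main} with Proposition~\ref{rel}(i,ii). For the second, use Example~\ref{ex1} with parameters $\be',\sigma'$ as in Proposition~\ref{rel}(iii), taking $\be'$ close to $\be$.
\end{proof}

\begin{Corollary}[The Helly threshold is $1/2$]
Let $n\ge2$ and $\be\in(0,1)$. The following are equivalent:

{\rm(i)} there is $k$ such that every $(\be,k,0)$-transversal system of closed sets in $\R^n$ is $\al$-transversal for some $\al>0$;

{\rm(ii)} $\be>1/2$.

\noindent In this case each order $\al<2-1/\be$ is guaranteed by a suitable $k$, and no order $\al>2-1/\be$ is guaranteed by any $k$.
\end{Corollary}
\begin{proof}
The inequality $\hb>\ha+1$ means $\al<2-1/\be$. Apply Theorem~\ref{main}, Example~\ref{ex1} with $\sigma=0$, and Proposition~\ref{rel}(i).
\end{proof}

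\begin{Remark}[The growth condition of Mordukhovich and Phan]
By Corollary~\ref{rank} with $\sigma=0$, every extremal point of any rank in $\R^n$ is $R$-perturbed extremal in the sense of \cite{MP} for a power rate $R$. Hence the rated extremal principle \cite[Theorem~4.10]{MP} applies to it, with no assumption on finite subsystems. Letting $\sigma\uparrow2/3$, and using $\sigma=2/3$ for the converse, we also see what the condition $|I|^{3/2}=o(R)$ allows. Under it, local extremality yields every rank above $(3n-5)/(6n-8)$ and in general no rank below this number.
\end{Remark}

\section{Finite Reduction in Infinite Dimensions}

In $\R^n$, finite $\be$-transversality implies $\be$-transversality by compactness. In infinite dimensions a loss occurs even when all finite subsystems are admitted.

Given $p\in(1,\infty)$, we say that the norm of $X$ is {\em asymptotically $p$-smooth} if there is $M>0$ such that
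\begin{equation}\label{aus}
\limsup_{j\to\infty}\|x+y_j\|\le1+Ms^p\quad\mbox{whenever }\|x\|\le1,\ \|y_j\|\le s\le1,\ y_j\to0\mbox{ weakly}.
\end{equation}
This is the sequential form of asymptotic uniform smoothness of power type $p$; see \cite{JLPS}. It holds in $\ell_p$ and for every norm whose modulus of smoothness has power type $p$. In particular, it holds in Hilbert spaces with exponent $2$ and in $L_p$ with exponent $\min\{p,2\}$. By Pisier's theorem \cite{Pi}, each superreflexive space has an equivalent norm of this kind for some $p>1$.

\begin{Theorem}[Rated compactness theorem]\label{comp}
Let $X$ be reflexive and admit an equivalent asymptotically $p$-smooth norm. Put $q:=p/(p-1)$, and let $\al,\be\in(0,1)$ satisfy $\hb=\ha+q$. Then every finitely $\be$-transversal system of closed subsets of $X$ is $\al$-transversal at the same point.
\end{Theorem}
\begin{proof}
Both properties are invariant under renorming, so assume \eqref{aus}. Let $K,\dd$ be as in \eqref{tr}. Fix $z_i\in B(\ox,\dd/2)$ for $i\in T$, and put
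\[
A_i:=\O_i-z_i,\qquad g_i:=\dist(\cdot;A_i),\qquad g:=\sup_{i\in T}g_i.
\]
It suffices to verify the assumption of Lemma~\ref{ek} with $c$ and $\rho$ independent of the $z_i$. Suppose that $u_0\in\rho\B$ is $\ve$-stationary, where $\nu:=g(u_0)\in(0,\rho]$ and $\ve:=c\nu^{1-\al}$. Define
\[
t:=\nu\ve^{q-1},\qquad r:=C\ve t,\qquad C:=2(2+4^pM).
\]
Since $\nu=(\ve/c)^{\ha}$, we have $r=Cc^{-\ha}\ve^{\hb}$, and hence
\begin{equation}\label{scale}
r^{\be-1}=(Cc^{-\ha})^{\be-1}\ve^{-1},\qquad Kr^\be=KC^\be c^{\ha(1-\be)}\,t.
\end{equation}
First choose $c$ so that $Kr^\be\le t$. Then choose $\rho\le\dd/6$ so small that $t\le\nu/4$ and $\eta:=r/2\le\nu/2$.

For each $i$ take $w_i\in A_i-u_0$ with $\|w_i\|\le\nu+\eta$, and put $v_i:=\frac{\nu-\eta}{\nu+\eta}w_i$. Then $\|v_i\|\le\nu-\eta$, and the point $z_i+u_0+v_i\in B(\ox,\dd)$ lies within $r$ of $\O_i$. By \eqref{tr}, the sets
\[
S_i:=(A_i-u_0-v_i)\cap t\B,\qquad i\in T,
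\]
have the finite intersection property. By reflexivity their weak closures have a common point $u\in t\B$.

In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. So for each $i$ there is a weakly null sequence $\{y_j\}$ with $\|y_j\|\le2t$ and $u_0+u+v_i+y_j\in A_i$. Applying \eqref{aus} after division by $\nu-\eta\ge\nu/2$, we obtain
\[
g_i(u_0+u)\le\limsup_{j\to\infty}\|v_i+y_j\|\le\nu-\eta+M\nu(4t/\nu)^p=\nu-2\ve t,
\]
where we used $(t/\nu)^{p-1}=\ve$. This holds for all $i\in T$, whereas stationarity gives $g(u_0+u)\ge\nu-\ve t$, a contradiction.
\end{proof}

\begin{Example}[Sharpness in $\ell_p$]\label{ex2}
Let $p\in(1,\infty)$, $q=p/(p-1)$, $\al\in[0,1)$, and $\hb=\ha+q$. We construct a countable system that is finitely $\be$-transversal at an extremal point of rank $\al$.

Work in $\R\times\ell_p\cong\ell_p$ with the norm $\max\{|x|,\|y\|\}$, and let $\{e_j\}$ be the unit vector basis. Put $\psi(s):=s^\al/\al$ if $\al>0$, and $\psi(s):=\ln s$ with $\psi(0):=-\infty$ if $\al=0$. For $c$ in a countable dense subset of $\{0<\|c\|\le1\}$, take two copies of the closed set
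\[
\O_c:=\{(x,y)\mid x+\psi(\|y-c\|)\ge\psi(\|c\|)\},
\]
which contains the origin.

{\bf Extremality.} For $r\le1/2$, translate the two copies of each set by $(0,re_1)$ and $(0,-re_1)$. Let $(x,y)$ be a common point of norm at most $1/2$. One of the vectors $y':=y\pm re_1$ satisfies $r\le\|y'\|\le1$, and $(x,y')\in\O_c$ for all $c$. Letting $c\to y'$ gives a contradiction if $\al=0$, and $x\ge r^\al/\al$ if $\al>0$. In both cases the intersection misses $B(0,r^\al/2)$.

{\bf Finite transversality.} Let $r\in(0,1]$, and let finitely many points $(x_i,y_i)\in\B$ lie within $r$ of $\O_{c_i}$. With $h_i:=\|y_i-c_i\|$ we have
\[
x_i+2r+\psi(h_i+2r)\ge\psi(\|c_i\|).
\]
Consider $u_j:=(2r+3r^\be,6r^\be e_j)$, which has norm $6r^\be$. As $j\to\infty$,
\[
\|y_i-c_i+6r^\be e_j\|\to H_i:=(h_i^p+6^pr^{p\be})^{1/p}>0.
\]
So $(x_i,y_i)+u_j\in\O_{c_i}$ for all $i$ and large $j$, provided that
\begin{equation}\label{need}
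\psi(h_i+2r)-\psi(H_i)<3r^\be.
\end{equation}
Put $h:=r^{\ha/\hb}\ge r$. If $h_i\ge h$, then by concavity the left-hand side of \eqref{need} is at most $2rh^{\al-1}=2r^\be$. If $h_i<h$, then the identity $1+(p-1)\ha/\hb=p\be$ gives
\[
(h_i+2r)^p-h_i^p\le2pr(3h)^{p-1}=2p3^{p-1}r^{p\be}\le6^pr^{p\be}.
\]
Hence $H_i\ge h_i+2r$, and \eqref{need} holds again.

The example transfers to any space $X$ with a bounded linear surjection $Q$ onto $\R\times\ell_p$. Indeed, take the sets $Q^{-1}(\O_c)$. By the open mapping theorem, $\dist(z;Q^{-1}(A))$ is comparable to $\dist(Qz;A)$ uniformly in $z$ and $A$, and vectors lift with comparable norms.
\end{Example}

\begin{Corollary}[Exact loss in the classical spaces]
Let $X$ be an infinite-dimensional Hilbert space, $\ell_p$, or $L_p[0,1]$ with $1<p<\infty$, and let $q$ be $2$, $p/(p-1)$, or $\max\{2,p/(p-1)\}$, respectively.

{\rm(i)} If $q/(q+1)<\be<1$, then finite $\be$-transversality implies $\al$-transversality with $\ha=\hb-q$, and this order is best possible. If $0<\be\le q/(q+1)$, then a finitely $\be$-transversal system can be locally extremal.

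{\rm(ii)} An extremal point of rank $\al$ is perturbed extremal of each rank $\be$ with $\hb>\ha+q$, and in general of no rank with $\hb<\ha+q$.
\end{Corollary}
\begin{proof}
Let $s$ be the exponent conjugate to $q$. Each of these spaces is reflexive, is asymptotically $s$-smooth, and contains a complemented copy of $\ell_s$. Apply Theorem~\ref{comp}, Example~\ref{ex2}, and Proposition~\ref{rel}, noting that transversality of one order implies transversality of all lower orders.
\end{proof}

Reflexivity alone gives no such result. By Example~\ref{ex2}, the $\ell_2$-sum of the spaces $\ell_{1+1/j}$, $j\in\N$, contains for every $\be<1$ a locally extremal system that is finitely $\be$-transversal.

In Hilbert spaces the number of sets can also be bounded. We use the sampling argument of Maurey, which also underlies the dimension-free convex theorems of \cite{ABMT,Iv}. In $\R^n$ the same proof gives the classical Helly number $n+1$ for all orders above $2/3$.

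\begin{Theorem}[Size of the subsystems in Hilbert spaces]\label{hil}
Let $X$ be a Hilbert space, and let $\al,\be\in(0,1)$ satisfy $\hb=\ha+2$. A system of closed subsets of $X$ is $\al$-transversal at $\ox$ if it is $(\be,1,\sigma)$-transversal there for some $\sigma>2$, or if $X=\R^n$ and it is $(\be,n+1,0)$-transversal there.
\end{Theorem}
\begin{proof}
Define $A_i,g_i,g,u_0,\nu,\ve,t,r$ as in the proof of Theorem~\ref{comp}, now with $q=2$ and $C=120$, so that $t=\ve\nu$. By \eqref{scale} we can choose $c$ with $Kr^\be\le t$. Take $\rho\le\dd/6$ so small that $\ve\le1/8$; then $r\le\dd$.

Let $T_0:=\{i\mid g_i(u_0)\ge\nu/2\}$. For $i\in T_0$ pick $w_i\in A_i-u_0$ with $\|w_i\|^2\le g_i(u_0)^2+t^2\le2\nu^2$. Let $v$ be the element of least norm in the closed convex hull of these vectors. Since $\langle w_i,v\rangle\ge\|v\|^2$, we have
\[
g_i(u_0+v/8)^2\le\|w_i-v/8\|^2\le\nu^2+t^2-\|v\|^2/8\quad\mbox{for }i\in T_0.
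\]
For $i\notin T_0$ we have $g_i(u_0+v/8)\le3\nu/4$, whereas $g(u_0+v/8)\ge\nu-\ve\|v\|/8>3\nu/4$. Therefore $\nu^2-t\|v\|/4\le\nu^2+t^2-\|v\|^2/8$, which gives $\|v\|\le4t$.

Take a convex combination of the $w_i$ of norm at most $5t$, and draw $N:=\lceil\ve^{-2}\rceil$ vectors independently according to its coefficients. The expected squared norm of their average is at most $25t^2+2\nu^2/N\le27t^2$. Hence there is a convex combination with
\[
\Big\|\sum_{i\in I}\lambda_iw_i\Big\|\le6t,\qquad|I|\le N.
\]
If $\sigma>2$ and $\rho$ is small, then $N\le r^{-\sigma(1-\be)}$ by \eqref{scale}. If $X=\R^n$, Carath\'eodory's theorem reduces $I$ to at most $n+1$ elements.

Put $\eta:=60\ve^2<1$. The points $z_i+u_0+(1-\eta)w_i\in B(\ox,\dd)$ lie within $r$ of $\O_i$. So \eqref{tr} provides $u\in t\B$ with $u_0+(1-\eta)w_i+u\in A_i$ for $i\in I$. Then $\|w_i\|^2-t^2\le\|(1-\eta)w_i+u\|^2$, and consequently
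\[
15t^2\le\eta\|w_i\|^2\le2(1-\eta)\langle w_i,u\rangle+2t^2.
\]
Averaging with the coefficients $\lambda_i$ gives $15t^2\le14t^2$, a contradiction.
\end{proof}

The condition $\sigma>2$ cannot be weakened. The half-spaces $\{x\in\ell_2\mid x_i\ge0\}$ are $(\be,k,2)$-transversal at the origin for all $\be$ and $k$, as the vector $r\sum_{i\in I}e_i$ shows. Their translates $\{x_i\ge r\}$ have no common point.

\section{Applications to Semi-Infinite Programming}

We begin with inequality constraints under perturbations of the right-hand side. Given $f_i\colon\R^n\to\R$ and $b=(b_i)_{i\in T}$, write $S_I(b):=\{x\mid f_i(x)\le b_i\mbox{ for }i\in I\}$.

\begin{Theorem}[H\"older metric regularity of semi-infinite systems]
Let $f_i\colon\R^n\to\R$, $i\in T$, $n\ge2$, have a common Lipschitz constant, and let $\ox\in S_T(0)$. Let $\al,\be\in(0,1)$ and an integer $k>n$ satisfy \eqref{kk}. Assume that there are $K,\dd>0$ such that
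\[
\dist(x;S_I(b))\le K\max_{i\in I}\,(f_i(x)-b_i)_+^\be
\]
whenever $|I|\le k$, $\|x-\ox\|\le\dd$, and $\sup_T|b_i|\le\dd$. Then there are $K',\dd'>0$ such that
\[
\dist(x;S_T(b))\le K'\sup_{i\in T}\,(f_i(x)-b_i)_+^\al
\]
whenever $\|x-\ox\|\le\dd'$ and $\sup_T|b_i|\le\dd'$. In particular, $S_T(b)\ne\emp$ for all such $b$.
\end{Theorem}
\begin{proof}
After scaling, assume that the $f_i$ are $1$-Lipschitz and that $\dd\le1$. For $\|x-\ox\|\le\dd/2$ and $\sup_T|b_i|\le\dd/2$, put $g_i(u):=(f_i(x+u)-b_i)_+$. If $\rho_i\ge0$, the inequality $g_i(u)\le\rho_i$ means $f_i(x+u)\le b_i+\rho_i$. Hence (H) holds with $\sigma=0$ and $\dd/2$ in place of $\dd$. Since $\sup_Tg_i(0)\le\|x-\ox\|+\sup_T|b_i|$, Proposition~\ref{fun} gives the result.
\end{proof}

Finally, consider the program
\begin{equation}\label{sip}
\mbox{minimize }\ph(x)\ \mbox{ subject to }\ x\in\O_i,\quad i\in T,
\end{equation}
where $\ph\colon\R^n\to(-\infty,\infty]$ is lower semicontinuous and the sets $\O_i$ are closed. At a strict local minimizer, the general position argument from Step~3 gives a reduction that preserves local optimality itself. Unlike the classical local reduction \cite{HK}, it perturbs the constraints, but it needs no smoothness, nondegeneracy, or structure on $T$.

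\begin{Theorem}[Reduction to $n$ constraints]
Let $\ox$ be a strict local minimizer of \eqref{sip} with $\ph(\ox)<\infty$. For every $\ve>0$ there are $I\subset T$ with $|I|\le n$, vectors $a_i\in\ve\B$, and a point $y\in B(\ox,\ve)$ with $|\ph(y)-\ph(\ox)|\le\ve$ such that $y$ is a local minimizer of $\ph$ over $\bigcap_{i\in I}(\O_i-a_i)$.
\end{Theorem}
\begin{proof}
Decreasing $\ve$, assume that $\ox$ is the only solution of \eqref{sip} restricted to $D:=B(\ox,\ve)$ and that $\ph\ge\ph(\ox)-\ve$ on $D$. Put $d_i:=\dist(\cdot;\O_i)$. The compact set $S:=\{x\in\partial D\mid\ph(x)\le\ph(\ox)\}$ contains no feasible point. So there are a finite set $J\subset T$ and $\eta\in(0,\ve)$ with $\max_Jd_i>\eta$ on $S$. By Lemma~\ref{gp}, choose $\rho_i\in(0,\eta)$ such that no point satisfies more than $n$ of the equations $d_i(x)=\rho_i$, $i\in J$.

Let $y$ minimize $\ph$ over the compact set $\{x\in D\mid d_i(x)\le\rho_i,\ i\in J\}$, which contains $\ox$. Then $\ph(y)\le\ph(\ox)$ and $y\notin S$, so $y$ is interior to $D$. The set $I:=\{i\in J\mid d_i(y)=\rho_i\}$ has at most $n$ elements, and $y$ is a local minimizer of $\ph$ over $F:=\{x\mid d_i(x)\le\rho_i,\ i\in I\}$. For $i\in I$ choose $a_i$ with $y+a_i\in\O_i$ and $\|a_i\|=\rho_i$. Then $y\in\bigcap_{i\in I}(\O_i-a_i)\subset F$, which proves the assertion.
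\end{proof}

Any local minimizer becomes strict after adding $\|x-\ox\|^2$ to the cost. Thus necessary optimality conditions of any order for programs with $n$ constraints yield approximate necessary conditions for \eqref{sip}.

\begin{Remark}[What remains open]
Corollary~\ref{rank} does not decide the borderline case $\hb=\ha+q$. Also, the number $k$ in \eqref{kk} tends to infinity as the loss approaches its optimal value $1$, while $k=n+1$ is shown here to suffice only for loss $2$. We do not know whether $n+1$ sets suffice for every loss greater than $1$.
\end{Remark}

\end{document}
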